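# Correcting the bias in least squares regression without additional samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares on an i.i.d. sample is generally biased when the response is not linear. Dereziński, Warmuth and Hsu removed this bias by adding $d$ points from a volume-rescaled distribution. We show that such a sample is already present in the i.i.d. data. We give a random reweighting, with no parameters, after which an i.i.d. sample of size $n$ is exactly volume-rescaled, conditionally on the vector that defines the weights. Weighted least squares is then conditionally unbiased for the optimum on a region that misses at most $d/(n+1)$ of the distribution on average, and exponentially little when leverage is bounded. The same construction gives the exact minimax error of volume-rescaled sampling from an unknown distribution: it equals the failure probability of coupon collecting. Finally, at any fixed accuracy, $O(d)$ draws suffice for every log-concave or sub-Gaussian distribution, as was previously known for Gaussians.

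## 1 INTRODUCTION

Averaging estimators computed from separate samples reduces their variance but leaves their bias unchanged. For least squares with a random design, Dereziński, Warmuth and Hsu [1] showed that the bias vanishes if the law of the sample is rescaled by the determinant of its Gram matrix, and that adding $d$ suitably drawn points achieves this. Producing those points is the expensive step. Their general algorithm needs a bound $K$ on the leverage, an accurate covariance estimate, and about $Kd\log d$ draws. For centered Gaussian inputs they need only $2d+2$ draws, and they asked which other families admit such guarantees.

Our starting point is an integral formula. Let $X\in\mathbb R^{n\times d}$ have rank $d$ and rows $x_i^\top$. For a *complex* vector $z\in\mathbb C^d$ put $u_z(x)=|x^\top z|^2$ and $\Omega_z=\{x\in\mathbb R^d:u_z(x)<1\}$. If all $x_i$ lie in $\Omega_z$, define

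$$
\begin{aligned}
p_X(z)&=\pi^{-d}\sum_{B\subseteq[n],\,|B|=d}\det(X_B)^2\prod_{i\notin B}\big(1-u_z(x_i)\big)\\
&=\pi^{-d}\det\Big(\sum_{i=1}^n\frac{x_ix_i^\top}{1-u_z(x_i)}\Big)\prod_{i=1}^n\big(1-u_z(x_i)\big),
\end{aligned}\tag{1}
$$

and otherwise let $p_X(z)=0$. The two lines agree by Cauchy–Binet. We prove that $\int p_X(z)\,dz=1$ **for every such $X$**.

So we can draw $z$ from $p_X$ after seeing the data. Conditioning on $z$ then multiplies the law of the data by (1), with no normalizing factor that depends on the data. The product tilts each point separately, and the determinant is the volume rescaling. We obtain three results.

1. The bias can be corrected by reweighting the given sample, with no new points and no information about the distribution.
2. One rule extracts a volume-rescaled sample from $n$ draws with exactly the smallest possible worst-case error, for all $n$, $d$ and $K$. In particular, $K\ln(d/\delta)$ draws give error $\delta$.
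3. Under bounded kurtosis, a deterministic version of the weights removes the logarithm. At fixed accuracy it uses $O(d)$ draws for all log-concave and sub-Gaussian inputs.

**Related work.** Discrete volume sampling for regression is developed in [3], and [2] is the journal version of [1]. On a finite ground set, Anari, Liu and Vuong [4] sample approximately by a Markov chain that uses batches of $O(K)$ points. Their number of batches is polylogarithmic in the size of the ground set.

For $d=1$, our rule is the order sampling rule of [5, 6], where conditioning on a threshold also gives unbiased estimates. In that case our minimax value reduces to $(1-1/K)^n$, the value found for approximate rejection sampling in [7, 8]. Applying those results directly to $d$-tuples involves a density ratio as large as $K^d/d!$.

Niu et al. [9] reduce inversion bias with weights $1/(1-\ell/n)$, where $\ell$ is the population leverage; see also [10]. Our deterministic weights are a self-consistent sample version of theirs. Tail-averaged stochastic gradient descent also has exponentially decaying bias, given a step size suited to the distribution [11]. The proof of our integral formula cancels a determinant against a complex Gaussian integral, which is the mechanism behind supersymmetric representations [12].

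**Notations and assumptions.** Examples $(x,y)\sim D$ have finite second moments, $\mu$ is the law of $x$, and $\Sigma=\mathbb E[xx^\top]$ is invertible. The optimum is $w^*=\Sigma^{-1}\mathbb E[xy]$, with loss $L=\mathbb E(y-x^\top w^*)^2$. The leverage is $\ell(x)=x^\top\Sigma^{-1}x$, and the conditioning number $K_\mu\in[d,\infty]$ is its supremum on the support. We say that $\mu$ has kurtosis at most $\kappa$ if $\mathbb E(v^\top x)^4\le\kappa(v^\top\Sigma v)^2$ for all $v$. The sample leverages are $h_i=x_i^\top(X^\top X)^{-1}x_i$. We write $k^{\underline d}=k!/(k-d)!$ and always take $n\ge d$. The letters $c,C$ denote positive absolute constants.

The volume-rescaled law $\mathrm{VS}^k_D$ has density $\det(\sum_{i\le k}x_ix_i^\top)/(k^{\underline d}\det\Sigma)$ with respect to $D^k$, and $\mathrm{VS}^k_\mu$ is the law of its points. We use three known facts.

- **(F1)** For i.i.d. square-integrable vectors, $\mathbb E\det(\sum_{i\le k}x_ix_i^\top)=k^{\underline d}\det\mathbb E[xx^\top]$ [1].
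- **(F2)** Under $\mathrm{VS}^k_D$, the least squares solution has mean $w^*$ [1].
- **(F3)** Under $\mathrm{VS}^d_\mu$, the first $r$ points have density $\det[x_i^\top\Sigma^{-1}x_j]_{i,j\le r}/d^{\underline r}$ with respect to $\mu^r$ [13]. In particular, one point has density $\ell/d$.

### 1.1 Statistical Results

> **Algorithm 1: Random reweighting.** Input: $(x_1,y_1),\dots,(x_n,y_n)$.
> 1. If $X$ has rank below $d$, fail. Otherwise draw $z\sim p_X$.
> 2. Set $\omega_i=1/(1-u_z(x_i))$.
> 3. *For regression,* return $\hat w=\arg\min_w\sum_i\omega_i(x_i^\top w-y_i)^2$.
> 4. *For sampling,* draw a $d$-set $B$ with probability proportional to $\det(X_B)^2\prod_{i\in B}\omega_i$. Return the points $(x_i)_{i\in B}$ in random order.

For fixed $z$ define

$$
b(z)=\mathbb E_\mu\min\{1,u_z(x)\},\qquad \Sigma_z=\mathbb E_\mu[\mathbf 1_{\Omega_z}xx^\top],\qquad w^*_z=\Sigma_z^{-1}\mathbb E_D[\mathbf 1_{\Omega_z}xy].
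$$

Thus $w_z^*$ is the unweighted least squares optimum of $D$ restricted to $\Omega_z$, and $\mu(\Omega_z^c)\le b(z)$. Let $D_z$ be the law of $(x,y)/\sqrt{1-u_z(x)}$ when $(x,y)$ has density $(1-u_z(x))_+/(1-b(z))$ with respect to $D$.

**Theorem 1.** *Run Algorithm 1 on $n$ i.i.d. examples from any $D$. Conditionally on $z$, the examples $\sqrt{\omega_i}(x_i,y_i)$ have law $\mathrm{VS}^n_{D_z}$, and*

$$\mathbb E[\hat w\mid z]=w^*_z .$$

*If $\mu$ gives no mass to hyperplanes, then $b(z)\sim\mathrm{Beta}(d,n-d+1)$. For general $\mu$ and every Borel set $A$,*

$$\Pr(\text{success},\ b(z)\in A)\le\Pr\big(\mathrm{Beta}(d,n-d+1)\in A\big).$$

The same distribution-free Beta law appears in scenario optimization [14]. The excluded mass is often far smaller than $b(z)$. To quantify this, let

$$\delta_n=\mathbb E_\mu\big[\ell\,(1-1/\ell)_+^n\big]\le d\,e^{-n/K_\mu}.$$

By dominated convergence, $\delta_n\to0$ even if $K_\mu=\infty$.

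**Corollary 2.**

*(a) Algorithm 1 fails with probability at most $\delta_n$, and $\mathbb E[\mu(\Omega_z^c)\mathbf 1_{\rm success}]\le\min\{\frac d{n+1},2\delta_n\}$.*

*(b) We have $\mu(\Omega_z)=1$ with probability at least $\Pr(\mathrm{Binomial}(n,1/K_\mu)\ge d)$. Given any event of positive probability that is determined by $z$ and implies $\mu(\Omega_z)=1$, the estimator $\hat w$ has mean exactly $w^*$.*

*(c) Let $\mu$ have kurtosis at most $\kappa$, and put $\tau(t)=\sup_{v^\top\Sigma v=1}\Pr((v^\top x)^2\ge t)$. If $b(z)\le1/(4\kappa)$, then*

$$\|w_z^*-w^*\|_\Sigma^2\le4L\sqrt{2\kappa\,\tau\big(1/(2b(z))\big)}.$$

If the inputs lie in a known domain, one can check whether $\Omega_z$ contains it. By (b), the runs that pass this check can be averaged with no bias. By (c), for sub-Gaussian inputs the conditional bias at a typical $z$ is exponentially small in $n/d$, with no dimension factor.

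The reweighting is tractable, and it adds little noise when the sample leverages are small.

**Proposition 3.** *Fix $(X,y)$ with $X$ of rank $d$, and let $h=\max_ih_i$.*

*(a) The density $p_X$ is log-concave on $\mathbb C^d=\mathbb R^{2d}$. It can be sampled to total variation error $\epsilon$ in $\mathrm{poly}(n,\log\frac1\epsilon)$ arithmetic operations. If $h<1$, it can be sampled exactly in $O(nd^2(1-h)^{-d})$ expected operations.*

*(b) Let $w_{\rm LS}$ be the ordinary least squares solution, with residuals $r_i$. If $h\le\frac12$, there is an event $E$ of probability at least $1-\sum_ie^{-1/(4h_i)}$ such that*

$$\mathbb E\big[\mathbf 1_E\|X(\hat w-w_{\rm LS})\|^2\big]\le32\sum_ih_i^2r_i^2 .$$

The usual sandwich estimate of $\mathbb E\|X(w_{\rm LS}-w^*)\|^2$ is $\sum_ih_ir_i^2$. The bound in (b) is at most $32h$ times this.

### 1.2 A One-Dimensional Example

For $d=1$, formula (1) says that $|z|^2$ is distributed as $\min_iU_i/x_i^2$, where the $U_i$ are independent and uniform on $[0,1]$. Following an example in [2], let $x$ be uniform on $\{1,2\}$ and $y=1$, so that $w^*=3/5$.

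Nothing is excluded unless $|z|^2\ge1/4$. That event has probability $(3/8)^n$, and on it $\hat w=1$. Hence the unconditional bias of $\hat w$ is exactly $\frac25(\frac38)^n$. A Taylor expansion gives bias $(0.096+o(1))/n$ for ordinary least squares. At $n=20$ these are about $10^{-9}$ and $5\cdot10^{-3}$.

Some conditioning is needed for an exact statement. If $\Pr(x=2)=p$, then $w^*=(1+p)/(1+3p)$, whereas the mean of any estimator based on $n$ examples is a polynomial in $p$.

### 1.3 Sampling Algorithms

A *sampler* is any randomized map from $n$ i.i.d. draws of $\mu$ to either $d$ points of $\mathbb R^d$ or a failure symbol. Its *error* is the total variation distance between its output law and $\mathrm{VS}^d_\mu$. For $K\ge d$, let

$$\mathrm{cc}(n,d,K)=\sum_{j=1}^d(-1)^{j-1}\binom dj\Big(1-\frac jK\Big)^n .$$

This is the probability that $n$ draws miss at least one of $d$ coupons, each of probability $1/K$.

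**Theorem 4.** *For every $\mu$, the error of Algorithm 1 is at most $\delta_n$. Moreover, for all $n\ge d$ and $K\ge d$,*

$$\inf_{\rm samplers}\ \sup_{\mu:\,K_\mu\le K}\ \mathrm{error}=\mathrm{cc}(n,d,K),$$

*and Algorithm 1 attains this value for all $K$ simultaneously.*

The infimum includes samplers that know $K$, and samplers that create new points, as the Gaussian construction of [1] does. For large $d$, the worst-case threshold is therefore $n\sim K\ln d$. The next theorem goes below it for distributions that do not resemble a set of coupons. Write

$$\eta(t)=\mathbb E_\mu[\ell\,\mathbf 1_{\ell>t}].$$

**Theorem 5.** *There is a sampler with no parameters (Algorithm 2) whose error, on every $\mu$ of kurtosis at most $\kappa$, is at most*

$$C\kappa d/n+65\,\eta(n/64).$$

*It can be implemented with additional error $\epsilon$ in $O(nd^2\log(2d/\epsilon))$ operations.*

**Corollary 6.** *For every log-concave $\mu$, Algorithm 2 has error at most $Cd/n$. The same holds if $\tau(t)\le2e^{-t/\sigma^2}$ for all $t$, with a constant depending on $\sigma$.*

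This answers the question of [1] for these families at any fixed accuracy. The term involving $\eta$ cannot be dropped by a sampler that selects among its draws, and the error cannot be made zero.

**Proposition 7.**

*(a) For every $\mu$, any sampler that returns points from among its $n$ draws has error at least $\min\{\eta(8n)/2,\,1/4\}$, even if it knows $\mu$.*

*(b) For no finite $n$ is there a sampler with error zero on all log-concave distributions.*

Consequently, if a selection rule tailored to $\mu$ has error $\delta<1/4$ with $n$ draws, then Algorithm 2 has error $O(\delta)$ with $O(n+\kappa d/\delta)$ draws.

## 2 SAMPLE REWEIGHTING

**Lemma 8.** *If $X$ has rank $d$, then $\int_{\mathbb C^d}p_X(z)\,dz=1$.*

**Proof.** Write $u(z)=(u_z(x_i))_{i\le n}$. Define a measure $\nu$ on $[0,\infty)^n$ by

$$\int\phi\,d\nu=\pi^{-d}\sum_{|B|=d}\det(X_B)^2\int_{\mathbb C^d}\int_{[0,\infty)^{[n]\setminus B}}\phi\big(u(z)+s\big)\,ds\,dz,$$

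where $s$ is extended by zeros on $B$. Take $\phi(t)=e^{-\sum_i\lambda_it_i}$ with all $\lambda_i>0$, and let $A=\sum_i\lambda_ix_ix_i^\top$. Since $\int e^{-z^*Az}dz=\pi^d/\det A$, Cauchy–Binet gives

$$\int\phi\,d\nu=\frac1{\det A}\sum_B\det(X_B)^2\prod_{i\notin B}\frac1{\lambda_i}=\prod_{i=1}^n\frac1{\lambda_i}.$$

By uniqueness of Laplace transforms, $\nu$ is Lebesgue measure. Now take $\phi$ to be the indicator of $[0,1)^n$. Integrating over $s$ gives the first line of (1), so $\int p_X=\nu([0,1)^n)=1$. ∎

**Proof of Theorem 1.** Set $p_X=0$ when $X$ has rank below $d$. By Lemma 8, on the event of success the sample and $z$ have joint density $p_X(z)$ with respect to $D^n\otimes dz$. Take the expectation of the first line of (1), applying (F1) to the vector $\mathbf 1_{\Omega_z}x$. The marginal density of $z$ is

$$\varphi_n(z)=n^{\underline d}\,\pi^{-d}\det(\Sigma_z)\,(1-b(z))^{n-d}.\tag2$$

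In particular, $\Sigma_z$ is invertible and $b(z)<1$ almost surely on success.

Now fix $z$ and use the second line of (1). The conditional law of the sample is proportional to

$$\det\Big(\sum_i\omega_ix_ix_i^\top\Big)\prod_i(1-u_z(x_i))_+\,D(dx_i,dy_i).$$

After example $i$ is scaled by $\sqrt{\omega_i}$, this is $\mathrm{VS}^n_{D_z}$. In the second moments of $D_z$, the scaling cancels the tilt:

$$\mathbb E_{D_z}[xx^\top]=\frac{\Sigma_z}{1-b(z)},\qquad\mathbb E_{D_z}[xy]=\frac{\mathbb E_D[\mathbf 1_{\Omega_z}xy]}{1-b(z)},\qquad\mathbb E_{D_z}[y^2]<\infty.$$

So the optimum of $D_z$ is $w_z^*$, and (F2) gives $\mathbb E[\hat w\mid z]=w_z^*$.

Suppose that $\mu$ gives no mass to hyperplanes. Then $\int\varphi_m=1$ for every $m\ge d$. By (2), for each integer $k\ge0$,

$$\mathbb E(1-b(z))^k=\frac{n^{\underline d}}{(n+k)^{\underline d}}\int\varphi_{n+k}=\frac{n^{\underline d}}{(n+k)^{\underline d}}.$$

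These are the moments of $\mathrm{Beta}(n-d+1,d)$, which proves the Beta law.

For general $\mu$, replace $x$ by $x_\epsilon=x+\epsilon g$, where $g$ is an independent standard Gaussian. For each $z$, we have $b^\epsilon(z)\to b(z)$ as $\epsilon\to0$. Since $\Omega_z$ is open,

$$\Sigma_z^\epsilon\succeq\mathbb E[\mathbf 1_{x\in\Omega_z}\mathbf 1_{x_\epsilon\in\Omega_z}x_\epsilon x_\epsilon^\top]\to\Sigma_z .$$

For continuous $\phi\ge0$, Fatou's lemma gives $\int\phi(b(z))\varphi_n(z)\,dz\le\mathbb E\,\phi(\mathrm{Beta}(d,n-d+1))$. This is the claimed inequality between measures. ∎

## 3 THE MINIMAX SAMPLER

Let $\xi\in\mathbb C^d$ consist of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb C^{n+1}$. Its density is $\gamma(\|\xi\|^2)$, where

$$\gamma(s)=n^{\underline d}\pi^{-d}(1-s)^{n-d}\mathbf 1_{s<1}.$$

The squared moduli of the $n+1$ coordinates are uniform on the simplex. Hence $\|\xi\|^2\sim\mathrm{Beta}(d,n-d+1)$, and

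$$\Pr(|\xi_1|^2\ge a,\dots,|\xi_j|^2\ge a)=(1-ja)_+^n.\tag3$$

We need a complex form of Šidák's inequality [15]. A real version for elliptical laws appears in [16].

**Lemma 9.** *For unit vectors $v_1,\dots,v_d\in\mathbb R^d$ and $a>0$,*

$$\Pr(|v_i^\top\xi|^2<a\ \ \forall i)\ge\Pr(|\xi_i|^2<a\ \ \forall i).$$

**Proof.** It suffices to show that the probability does not increase when one $v_i$ is replaced by a real unit vector $f$ orthogonal to all the others. Doing this for each index in turn produces an orthonormal system.

Assume $v_i\ne\pm f$, and choose a real unit vector $e\perp f$ with $v_i\in\mathrm{span}(e,f)$. Write $\xi=\alpha e+\beta f+\zeta$ with $\zeta\perp e,f$. The constraints for $k\ne i$ define a convex set $\mathcal C$ of pairs $(\alpha,\zeta)$, invariant under multiplication by unit complex numbers. For $r\ge0$ put

$$H_r(\alpha)=\int\mathbf 1_{\mathcal C}(\alpha,\zeta)\,\gamma(r+\|\zeta\|^2)\,d\zeta.$$

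By Prékopa's theorem, $H_r$ is log-concave. It is also radial, so it is nonincreasing in $|\alpha|$.

The probability in question is an integral, over the spheres $|\alpha|^2+|\beta|^2=r$, of $H_r(\alpha)$ on the set $\{|v_i^\top(\alpha e+\beta f)|^2<a\}$. On each sphere, this set has the same measure as $\{|\beta|^2<a\}$, and $H_r(\alpha)$ is a nondecreasing function of $|\beta|$. So $\{|\beta|^2<a\}$ minimizes the integral among sets of that measure. ∎

**Proof of Theorem 4.** Given $X$, the pair $(z,B)$ has density equal to the $B$-th term in the first line of (1). Sum over the $\binom nd$ positions of $B$ and integrate out the unselected points. With respect to $\mathrm{VS}^d_\mu\otimes dz$, the output $\bar x=(\bar x_1,\dots,\bar x_d)$ and $z$ have joint density

$$n^{\underline d}\pi^{-d}\det(\Sigma)\,(1-b(z))^{n-d}\prod_{i=1}^d\mathbf 1_{\Omega_z}(\bar x_i)\ \ge\ \psi(z)\prod_{i=1}^d\mathbf 1_{\Omega_z}(\bar x_i).\tag4$$

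Here $\psi(z)=\det(\Sigma)\,\gamma(z^*\Sigma z)$ is the density of $\Sigma^{-1/2}\xi$, and the inequality holds because $b(z)\le\mathbb E\,u_z(x)=z^*\Sigma z$.

Let $\rho$ be the density of the output with respect to $\mathrm{VS}^d_\mu$, so that the error is $\mathbb E_{\rm VS}(1-\rho)_+$. Let $v_i$ be the unit vector along $\Sigma^{-1/2}\bar x_i$. Integrating (4) over $z$ gives

$$\rho(\bar x)\ge\Pr\big(|v_i^\top\xi|^2<1/\ell(\bar x_i)\ \ \forall i\big)\ge1-\sum_i\big(1-1/\ell(\bar x_i)\big)_+^n.\tag5$$

By (F3), the last sum has expectation $\delta_n$. This proves the first claim.

If $K_\mu\le K$, the first inequality in (5) and Lemma 9 give

$$\rho(\bar x)\ge\Pr(|\xi_i|^2<1/K\ \ \forall i)=1-\mathrm{cc}(n,d,K),$$

where the equality follows from (3) by inclusion–exclusion.

For the lower bound, draw $s_1,\dots,s_d$ independently and uniformly from $[1,2]$. Let $\mu_s$ put mass $1/K$ on each $s_je_j$ and the remaining mass on $0$. Then $K_{\mu_s}=K$, and a volume-rescaled sample consists of exactly the $d$ nonzero atoms. With probability $\mathrm{cc}(n,d,K)$, the draws miss one of them. Given such draws, the missing $s_j$ is still uniform, so the output contains $s_je_j$ with probability zero. The error of any sampler, averaged over $s$, is therefore at least $\mathrm{cc}(n,d,K)$. ∎

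## 4 BEYOND GAUSSIAN INPUTS

The logarithm in Theorem 4 comes from the fluctuations of $u_z(x_i)$. We now replace this variable by a deterministic leverage.

Call $X$ *regular* if it has rank $d$ and all $h_i\le1/16$. For $a\in[0,\ln2]^n$, let $W=\mathrm{diag}(e^{a_i})$ and

$$P(a)=W^{1/2}X(X^\top WX)^{-1}X^\top W^{1/2},\qquad q_i(a)=P_{ii}(a),\qquad T_i(a)=-\ln(1-q_i(a)).$$

For regular $X$ we have $q_i\le2h_i\le1/8$, so $T$ maps the cube to itself. The Jacobian $\partial q_i/\partial a_j=q_i\mathbf 1_{i=j}-P_{ij}^2$ is symmetric, with absolute row sums $2q_i(1-q_i)\le1/4$. Hence, in every $\ell_p$ norm, $q$ is $\frac14$-Lipschitz and $T$ is $\frac27$-Lipschitz. In particular, $T$ has a unique fixed point in the cube.

> **Algorithm 2: Self-consistent reweighting.** Input: $x_1,\dots,x_n$.
> 1. If $X$ is not regular, fail. Otherwise find the fixed point $a=T(a)$.
> 2. Draw a $d$-set $B$ with probability $\det(X_B)^2G(B)$, where $G(B)=\exp(\sum_{i\in B}a_i)/\det(X^\top WX)$.
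> 3. Return the points $(x_i)_{i\in B}$ in random order.

The output would be exactly volume-rescaled if $G(B)$ did not depend on the selected points. We show that it depends very weakly on each of them, and then combine these bounds with a Poincaré inequality. That inequality is the spectral gap of the down-up walk [17]. Appendix B proves the continuous version we need.

**Lemma 10.** *For symmetric $f\in L^2(\mathrm{VS}^d_\mu)$, and any functions $f_j$ such that $f_j$ does not depend on $x_j$, we have $\mathrm{Var}f\le\sum_{j=1}^d\mathbb E(f-f_j)^2$.*

The next lemma is the main estimate. Let $X_{-j}$ be $X$ without row $j$. Primes refer to this smaller matrix, so $a'$ is its fixed point and $A'=X_{-j}^\top W'X_{-j}$. For $B\ni j$, put

$$G_j(B)=\exp\Big(\sum_{i\in B\setminus j}a_i'\Big)\Big/\det A'.$$

This quantity does not depend on $x_j$.

**Lemma 11.** *If $X$ and $X_{-j}$ are regular, then, averaging over $B$ in step 2,*

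$$\mathbb E_B\Big[\mathbf 1_{j\in B}\Big(1-\sqrt{G_j(B)/G(B)}\Big)^2\Big]\le2\sum_{i\ne j}(x_i^\top A'^{-1}x_j)^4.$$

**Proof.** Evaluate $W,P,q$ at the fixed point $a$. We may assume $q_j=\Pr(j\in B)>0$. Put $g=(P_{ij}^2)_{i\ne j}$, so that $\|g\|_1\le q_j\le1/8$. Let $A_-=X_{-j}^\top W_{-j}X_{-j}$.

*Change in the weights.* By Sherman–Morrison, $q'(a_{-j})=q_{-j}+g/(1-q_j)$. Therefore $\|T'(a_{-j})-a_{-j}\|_p\le(8/7)^2\|g\|_p$. Since $T'$ is $\frac27$-Lipschitz, the vector $\Delta=a_{-j}-a'$ satisfies

$$\|\Delta\|_p\le\tfrac75\big(\tfrac87\big)^2\|g\|_p\le2\|g\|_p,\qquad\|\Delta\|_1\le\tfrac14.\tag6$$

*Change in $G$.* We have $\det A_-=(1-q_j)\det(X^\top WX)$, and the fixed point equation says $e^{a_j}=1/(1-q_j)$. The direct contribution of $x_j$ therefore cancels:

$$G(B)=\exp\Big(\sum_{i\in B\setminus j}a_i\Big)\Big/\det A_-\qquad(j\in B).$$

The gradient of the log-determinant in the log-weights is $q'$. By the mean value theorem,

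$$\Lambda:=\ln\frac{G(B)}{G_j(B)}=\sum_{i\ne j}(\mathbf 1_{i\in B}-\bar q_i)\Delta_i,$$

where $\bar q$ is the value of $q'$ at a point between $a'$ and $a_{-j}$ that does not depend on $B$. By (6), $|\Lambda|\le1/4$ and

$$\|\bar q-q_{-j}\|_2\le\tfrac14\|\Delta\|_2+\tfrac87\|g\|_2\le\tfrac14.$$

Given $j\in B$, the set $B\setminus j$ is determinantal with the positive semidefinite kernel $N_{ik}=P_{ik}-P_{ij}P_{jk}/q_j$. Its indicator vector has mean $q_{-j}-g/q_j$, which is within Euclidean distance $5/4$ of $\bar q$. Its covariance is $\mathrm{diag}(N_{ii})-(N_{ik}^2)_{ik}\preceq\frac18I$, by the Schur product theorem. Thus

$$\mathbb E[\Lambda^2\mid j\in B]\le\big(\tfrac{25}{16}+\tfrac18\big)\|\Delta\|_2^2\le7\|g\|_2^2.$$

For $|\Lambda|\le1/4$ we have $(1-e^{-\Lambda/2})^2\le\Lambda^2/3$. Since $q_j\le1/8$, the left side of the lemma is at most $\frac7{24}\|g\|_2^2$.

*Decoupling from $x_j$.* Let $s=X_{-j}A_-^{-1}x_j$ and $s'=X_{-j}A'^{-1}x_j$. Sherman–Morrison gives $g_i=(1-q_j)e^{a_i}s_i^2\le\frac87s_i^2$. The resolvent identity gives

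$$s-s'=X_{-j}A_-^{-1}X_{-j}^\top\,(W'-W_{-j})\,s'.$$

The matrix $X_{-j}A_-^{-1}X_{-j}^\top$ has norm at most $1$, because $W\succeq I$. The diagonal of $W'-W_{-j}$ has $\ell_4$ norm at most $2\|\Delta\|_1\le1/2$. By Hölder's inequality,

$$\|s-s'\|_4\le\|s-s'\|_2\le\tfrac12\|s'\|_4.$$

Hence $\frac7{24}\|g\|_2^2\le\frac7{24}(\frac87)^2(\frac32)^4\|s'\|_4^4\le2\|s'\|_4^4$. ∎

We also use a lower tail bound for sample covariances.

**Lemma 12** (Oliveira [18]). *If $\mu$ has kurtosis at most $\kappa$ and $t>0$, then with probability at least $1-2e^{-t}$,*

$$\tfrac1nX^\top X\succeq\big(1-9\sqrt{\kappa(d+2t)/n}\big)\Sigma.$$

**Proof of Theorem 5.** The algorithm commutes with invertible linear maps, so take $\Sigma=I$. We may assume that $n/(\kappa d)$ exceeds a large absolute constant, since otherwise the bound is trivial.

First suppose that $\|x\|^2\le n/32$ almost surely. Let $\mathcal G_j$ be the event $X_{-j}^\top X_{-j}\succeq\frac n2I$. On this event, both $X$ and $X_{-j}$ are regular. All the $\mathcal G_j$ hold if $X^\top X\succeq\frac{3n}4I$, so Lemma 12 gives

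$$\beta:=\Pr\big(\textstyle\bigcup_j\mathcal G_j^c\big)\le2e^{-cn/\kappa}\le C\kappa^2/n^2.$$

Reorder the sample so that the selected points $\bar x$ come first and the remaining points $R$ follow, each group in random order. On success, the reordered sample has density

$$f^2=n^{\underline d}\,G([d])\,\mathbf 1_{X\text{ regular}}$$

with respect to $Q=\mathrm{VS}^d_\mu\otimes\mu^{n-d}$. For $j\le d$, put $f_j=\mathbf 1_{\mathcal G_j}\sqrt{n^{\underline d}G_j([d])}$. This function does not depend on $x_j$, and it vanishes wherever $f$ does. Apply Lemma 10 for each fixed $R$, and then return to the original order of the sample:

$$
\mathbb E_R\mathrm{Var}_{\bar x}f\le\sum_{j\le d}\mathbb E_Q(f-f_j)^2
=\mathbb E\Big[\mathbf 1_{\rm success}\sum_{j\in B}\Big(1-\mathbf 1_{\mathcal G_j}\sqrt{G_j(B)/G(B)}\Big)^2\Big].
$$

The last expectation is over the i.i.d. sample and the choice of $B$. By Lemma 11, it is at most

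$$d\beta+2\sum_{j=1}^n\sum_{i\ne j}\mathbb E\big[\mathbf 1_{\mathcal G_j}(x_i^\top A'^{-1}x_j)^4\big].$$

In each term, $x_j$ is independent of $x_i$, $A'$ and $\mathcal G_j$. Also $\|A'^{-1}\|\le2/n$ on $\mathcal G_j$. So each expectation is at most $16\kappa n^{-4}\mathbb E\|x\|^4\le16\kappa^2d^2n^{-4}$, and

$$\mathbb E_R\mathrm{Var}_{\bar x}f\le d\beta+32\kappa^2d^2/n^2.$$

The output has density $\rho=\mathbb E_Rf^2$ with respect to $\mathrm{VS}^d_\mu$. Minkowski's integral inequality gives

$$(\mathbb E_{\bar x}\sqrt\rho)^2\ge\mathbb E_R(\mathbb E_{\bar x}f)^2=\mathbb E_Qf^2-\mathbb E_R\mathrm{Var}_{\bar x}f.$$

Here $\mathbb E_Qf^2=\Pr(\text{success})\ge1-\beta$. The standard bound on total variation in terms of Hellinger affinity now yields

$$\mathrm{error}^2\le1-(\mathbb E_{\bar x}\sqrt\rho)^2\le(d+1)\beta+32\kappa^2d^2/n^2\le C\kappa^2d^2/n^2.$$

For general $\mu$, put $\eta=\eta(n/64)$, which we may assume is at most $1/2$. Let $\tilde\mu$ be $\mu$ conditioned on $\ell\le n/64$, an event of probability $p$. Its second moment matrix is at least $I/(2p)$. Hence $K_{\tilde\mu}\le n/32$, and $\tilde\mu$ has kurtosis at most $4\kappa$. The first case applies to it.

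The laws $\mu^n$ and $\tilde\mu^n$ differ in total variation by at most $n(1-p)\le64\eta$. The law $\mathrm{VS}^d_{\tilde\mu}$ is $\mathrm{VS}^d_\mu$ conditioned on having no point with $\ell>n/64$, so by (F3) these two differ by at most $\eta$. The triangle inequality proves the error bound.

One evaluation of $T$ costs $O(nd^2)$ operations, as does discrete volume sampling [3]. After $O(\log(2d/\epsilon))$ iterations, $a$ is known to within $c\epsilon/d$ in each coordinate. This determines every subset probability to within a factor $1\pm\epsilon$. ∎

## 5 CONCLUSIONS

After reweighting, an i.i.d. sample of full rank is an explicit mixture of volume-rescaled samples. This gives a bias correction that needs only the data at hand, and it shows that volume-rescaled sampling is exactly as hard as coupon collecting in the worst case. For log-concave and sub-Gaussian inputs, $O(d/\delta)$ draws give error $\delta$.

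We do not know the optimal dependence on $\delta$ in the last statement. It is also open whether one sampler can be optimal up to constants on every individual distribution, without a kurtosis bound.

## References

[1] M. Dereziński, M. K. Warmuth, D. Hsu. Correcting the bias in least squares regression with volume-rescaled sampling. *AISTATS*, 2019.

[2] M. Dereziński, M. K. Warmuth, D. Hsu. Unbiased estimators for random design regression. *JMLR* 23, 2022.

[3] M. Dereziński, M. K. Warmuth. Reverse iterative volume sampling for linear regression. *JMLR* 19, 2018.

[4] N. Anari, Y. P. Liu, T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. *FOCS*, 2022.

[5] E. Ohlsson. Sequential Poisson sampling. *J. Official Statistics* 14, 1998.

[6] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM* 54, 2007.

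[7] S. Shin, J. Pang, K.-S. Jun. Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.

[8] A. Kurennoy, R. Yarullin, F. Reid. Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.

[9] C. Niu, Z. Liao, Z. Ling, M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583, 2025.

[10] C. Niu, S. Garg, M. Dereziński, Z. Liao. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955, 2026.

[11] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. *JMLR* 18, 2018.

[12] D. C. Brydges, J. Z. Imbrie, G. Slade. Functional integral representations for self-avoiding walk. *Probability Surveys* 6, 2009.

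[13] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. *Probability Surveys* 3, 2006.

[14] M. C. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 2008.

[15] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA* 62, 1967.

[16] S. Das Gupta, M. L. Eaton, I. Olkin, M. Perlman, L. J. Savage, M. Sobel. Inequalities on the probability content of convex regions for elliptically contoured distributions. *Sixth Berkeley Symposium*, 1972.

[17] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*, 2019.

[18] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 2016.

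[19] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

[20] G. Paouris. Concentration of mass on convex bodies. *GAFA* 16, 2006.

## A SAMPLE REWEIGHTING: PROOFS

**Proof of Corollary 2.** (a) The bound $d/(n+1)$ is the mean of the Beta law in Theorem 1. By (4), $\varphi_n(z)\ge\psi(z)\,\mathrm{VS}^d_\mu(\Omega_z^d)$. Together with (5), this gives $\int(\psi-\varphi_n)_+\le\delta_n$. Since $\int\varphi_n\le1=\int\psi$, both the failure probability and $\int(\varphi_n-\psi)_+$ are at most $\delta_n$. Finally, by (3),

$$\int\psi(z)\,\mu(\Omega_z^c)\,dz=\mathbb E(1-1/\ell)_+^n\le\delta_n,$$

because the integrand on the right vanishes unless $\ell>1$. Adding the last two bounds proves the claim.

(b) If $z^*\Sigma z<1/K_\mu$, then $u_z<1$ on the support by Cauchy–Schwarz, and $\varphi_n(z)=\psi(z)$. This set therefore has probability

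$$\Pr(\|\xi\|^2<1/K_\mu)=\Pr(\mathrm{Binomial}(n,1/K_\mu)\ge d).$$

Whenever $\mu(\Omega_z)=1$ we have $w_z^*=w^*$, so it remains to check integrability over such $z$. For these $z$, the computation leading to (4) shows that the selected examples have law $\mathrm{VS}^d_D$. Unbiasedness of discrete volume sampling [3] gives $\hat w=\mathbb E_B[X_B^{-1}y_B]$. So $\mathbb E[\|\hat w\|\mid z]$ is at most the expected norm of the least squares solution under $\mathrm{VS}^d_D$. This is finite by Cramer's rule, Cauchy–Schwarz and (F1), and it does not depend on $z$.

(c) Take $\Sigma=I$, and write $s=\|z\|^2$ and $b=b(z)$. We have $\mathbb E\,u_z=s$, and $\mathbb E\,u_z^2\le\kappa s^2$ by Minkowski's inequality. Since $\min\{t,1\}\ge t-t^2/4$,

$$b\ge\lambda s-\kappa\lambda^2s^2/4\qquad\text{for every }\lambda\in(0,1].$$

If $s>2/\kappa$, the choice $\lambda=2/(\kappa s)$ gives $b\ge1/\kappa$, a contradiction. So $s\le2/\kappa$, and $\lambda=1$ gives $s\le2b$. A union bound over the real and imaginary parts of $z$ yields $m:=\mu(\Omega_z^c)\le2\tau(1/(2b))$.

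By Cauchy–Schwarz, $\|I-\Sigma_z\|\le\sqrt{\kappa m}\le\sqrt{\kappa b}\le1/2$. Also

$$w_z^*-w^*=-\Sigma_z^{-1}\mathbb E[\mathbf 1_{\Omega_z^c}\,x\,(y-x^\top w^*)].$$

Its squared norm is at most $4\|I-\Sigma_z\|L\le4L\sqrt{\kappa m}$. ∎

**Proof of Proposition 3.** Let the columns of $V$ be an orthonormal basis of $\ker X^\top$. Its rows $v_i^\top$ satisfy $\|v_i\|^2=1-h_i$, and its minors satisfy $\det(V_{B^c})^2=\det(X_B)^2/\det(X^\top X)$. On the support of $p_X$, Cauchy–Binet gives

$$p_X(z)=\pi^{-d}\det(X^\top X)\det\big(V^\top\mathrm{diag}(t)V\big),\qquad t_i=1-u_z(x_i).$$

On $(0,1]^n$, the function $\ln\det(V^\top\mathrm{diag}(t)V)$ is concave, with $i$-th partial derivative at least $1-h_i$. After subtracting $\sum_i(1-h_i)t_i$, it is still concave and nondecreasing in each coordinate. Each $t_i$ is concave in $z$. Hence, with $M=\sum_i(1-h_i)x_ix_i^\top$,

$$z\mapsto p_X(z)\,e^{z^*Mz}\quad\text{is log-concave}.\tag7$$

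This function is also invariant under $z\mapsto e^{i\theta}z$.

(a) By (7), $p_X$ is log-concave. In coordinates where $X^\top X=I$, its support lies in the ball of radius $\sqrt n$, and (1) gives $1-\|z\|^2\le p_X(z)/p_X(0)\le1$. The density is thus explicitly rounded to within a factor $O(\sqrt n)$, and the log-concave sampler of [19] has the stated cost.

The function in (7) is maximal at $0$, so $p_X(z)\le\pi^{-d}\det(X^\top X)e^{-z^*Mz}$. Rejection sampling from the complex Gaussian with covariance $M^{-1}$ therefore takes $\det(X^\top X)/\det M\le(1-h)^{-d}$ trials on average. Each trial costs $O(nd^2)$.

(b) By (7) and Prékopa's theorem, the density of $x_i^\top z$ is that of a complex Gaussian of variance $x_i^\top M^{-1}x_i\le2h_i$, multiplied by a radial log-concave function. That function is nonincreasing in the modulus. So $u_z(x_i)$ is stochastically dominated by an exponential variable of mean $2h_i$.

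The event $E=\{\max_iu_z(x_i)\le1/2\}$ therefore has the stated probability, and $\mathbb E\,u_z(x_i)^2\le8h_i^2$. With $W=\mathrm{diag}(\omega_i)\succeq I$ and $X^\top r=0$,

$$\|X(\hat w-w_{\rm LS})\|=\|X(X^\top WX)^{-1}X^\top(W-I)r\|\le\|(W-I)r\|.$$

On $E$ we have $\omega_i-1\le2u_z(x_i)$, which finishes the proof. ∎

## B BEYOND GAUSSIAN INPUTS: PROOFS

**Proof of Lemma 10.** By symmetry, it suffices to show that $\mathrm{Var}f\le d\,\mathbb E\,\mathrm{Var}(f\mid x_1,\dots,x_{d-1})$. We use induction on $d$, for all laws proportional to $\det[\phi(x_1),\dots,\phi(x_d)]^2\mu^d$ with a square-integrable feature map $\phi$ into $\mathbb R^d$. The case $d=1$ is an equality.

Normalize so that $\mathbb E_\mu\phi\phi^\top=I$ and $\mathbb Ef=0$, and let $g(x_1)=\mathbb E[f\mid x_1]$. By (F3), applied with $\phi(x)$ in place of $x$, we have $\mathbb E_\mu[g\|\phi\|^2]=0$ and

$$\mathbb E[g(x_1)g(x_2)]=-\frac{\|\mathbb E_\mu[g\,\phi\phi^\top]\|_F^2}{d(d-1)}\le0.$$

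By Cauchy–Schwarz,

$$d\,\mathbb Eg^2=\mathbb E\Big[f\sum_ig(x_i)\Big]\le\big(\mathbb Ef^2\cdot d\,\mathbb Eg^2\big)^{1/2}.$$

Hence $\mathbb Eg^2\le\mathrm{Var}f/d$, which means $\mathrm{Var}f\le\frac d{d-1}\mathbb E\,\mathrm{Var}(f\mid x_1)$. Given $x_1$, the other points have a law of the same form in dimension $d-1$, with $\phi$ projected onto $\phi(x_1)^\perp$. The induction hypothesis completes the proof. ∎

**Proof of Corollary 6.** Take $\Sigma=I$. Log-concave laws have kurtosis bounded by an absolute constant. Also $\|x\|\le1+\|x_0\|$, where $x_0$ is the centered isotropic version of $x$. Paouris' inequality [20] states that $\Pr(\|x_0\|\ge Cs\sqrt d)\le e^{-s\sqrt d}$ for $s\ge1$. So $\Pr(\ell>t)\le e^{-c\sqrt t}$ for $t\ge Cd$, and integration gives $\eta(t)\le C/t$ in that range. Theorem 5 now gives error at most $Cd/n$.

In the sub-Gaussian case the kurtosis is bounded in terms of $\sigma$. A $\frac12$-net of the sphere gives $\Pr(\ell>t)\le2\cdot5^de^{-t/(4\sigma^2)}$, and the same argument applies. ∎

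**Proof of Proposition 7.** (a) Take $\Sigma=I$. Every atom of the measure $\ell\,d\mu$ has mass at most $1$, because $\mu(\{x\})xx^\top\preceq I$. So there is a set $H\subseteq\{\ell>8n\}$ whose mass $m=\mathbb E[\ell\mathbf 1_H]$ satisfies $\min\{\eta(8n),\frac12\}\le m\le1$. Indeed, take the whole set if $\eta(8n)\le1$. Otherwise take one atom of mass at least $\frac12$ or, if there is none, accumulate pieces of mass below $\frac12$.

The draws meet $H$ with probability at most $n\mu(H)\le m/8$. By (F1), a volume-rescaled sample avoids $H$ with probability $\det(I-\mathbb E[\mathbf 1_Hxx^\top])\le e^{-m}$. The error is thus at least $1-e^{-m}-m/8\ge m/2$.

(b) Let $\mu_0$ be the standard Gaussian. Choose a smooth, compactly supported $\phi$ with $\mathbb E_{\mu_0}\phi=0$ and $\mathbb E_{\mu_0}[\phi\|x\|^2]\ne0$. For small $|s|$, the law $\mu_s=(1+s\phi)\mu_0$ is log-concave, and the determinant of its second moment matrix $\Sigma_s$ is a nonconstant polynomial in $s$.

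Under $\mathrm{VS}^d_{\mu_s}$, the probability that all points avoid the support of $\phi$ is a positive constant divided by $\det\Sigma_s$. For a sampler with $n$ draws, the probability of the same event is a polynomial in $s$. The two cannot agree on an interval. ∎
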